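# One Triangle Inequality Controls Error Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Karimireddy, Rebjock, Stich and Jaggi (2019) proved that SGD keeps its rate on smooth non-convex functions under biased gradient compression, provided the compression error is fed back. The proofs known to us control the stored error through a step-by-step recursion.

We show that no recursion has to be solved. In the root-mean-square norm of the whole run, the error appears on both sides of a single triangle inequality. The theorem then follows from three inequalities, with no auxiliary lemma and no tuned parameter. We also correct its statement. One printed coefficient is half of what the original proof gives, and the printed version is false. We prove the corrected version and recover the whole family of bounds that the original proof establishes.

## 1 Introduction

Large models are trained by stochastic gradient descent (SGD), and the gradients are often compressed to save communication. A biased compressor, such as the sign operator, can destroy convergence. Error feedback (Seide et al., 2014) restores it by storing what the compressor dropped and submitting it again at the next step.

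> **Algorithm 1 (EF-SGD).** Given a step size $\gamma>0$, a compressor $\mathcal C$ and a point $x_0\in\mathbb R^d$, set $e_0=0$. For $t=0,1,\dots$, draw a stochastic gradient $g_t$ of $f$ at $x_t$ and put
> $$p_t=\gamma g_t+e_t,\qquad x_{t+1}=x_t-\mathcal C(p_t),\qquad e_{t+1}=p_t-\mathcal C(p_t).$$

Suppose that $f$ is $L$-smooth, that $\mathbb E|g_t|^2\le\sigma^2$, and that $|\mathcal C(v)-v|^2\le(1-\delta)|v|^2$, where $|\cdot|$ is the Euclidean norm. Write $f^\star=\inf f>-\infty$, $f_0=f(x_0)-f^\star$ and $N=T+1$. The main theorem of Karimireddy et al. (2019, Theorem 2), with the constants that its proof yields, is

$$
\min_{0\le t\le T}\mathbb E|\nabla f(x_t)|^2\le \frac{2f_0}{\gamma N}+\gamma L\sigma^2+\frac{4\gamma^2L^2\sigma^2(1-\delta)}{\delta^2}
\qquad\text{for all }\gamma>0. \tag{1}
$$

For $\gamma=N^{-1/2}$, compression affects only a term of order $1/N$. We refer to that paper as KRSJ. Throughout, we write

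$$
q=\sqrt{1-\delta},\qquad \kappa=\frac{q}{1-q}=\frac{q(1+q)}{\delta}\le\frac{2\sqrt{1-\delta}}{\delta}.
$$

**The run as one vector.** The compressor assumption compares $e_{t+1}$ with $e_t+\gamma g_t$. The two errors have different time indices, which is why a recursion arises. Now regard $e=(e_0,\dots,e_T)$ as a single vector. Delaying a sequence by one step does not increase its norm, so the shift of index disappears and
$$\|e\|\le q\|e+\gamma g\|\le q\|e\|+q\gamma\|g\|.$$
This is a linear inequality in the one unknown $\|e\|$, and the theorem needs no other information about the errors.

**Contributions.**

1. We prove (1) from three inequalities in this norm, under the original assumptions and for every step size (Theorem 1).
2. KRSJ print the middle term of (1) as $\gamma L\sigma^2/2$, while their appendix derives $\gamma L\sigma^2$. We give a one-dimensional counterexample to the printed form.
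3. The same argument gives their non-smooth theorem and allows $\delta$ to be an average over the run. Under bounded variance, it covers every step size below the first one at which the method can fail on a noiseless problem.

## 2 Significance and Related Work

**Relation to the original proof.** KRSJ first prove a lemma bounding $\mathbb E|e_t|^2$ for each $t$. They apply Young's inequality with a free parameter, unroll the resulting recursion, sum a geometric series and choose the parameter. They then insert the lemma into a descent estimate, using Young's inequality with a second parameter.

We keep their descent along the virtual sequence $x_t-e_t$. That device was used for error feedback by Stich et al. (2018) and Alistarh et al. (2018), and is a form of the perturbed iterate analysis of Mania et al. (2017). We remove the lemma, the recursion, the series and both parameters. In return, we give up the uniform bound on individual errors, which the theorem does not need.

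**Other analyses of error feedback.** Alistarh et al. (2018, Lemma 1) already work with unsquared norms, but one step at a time. They obtain a geometric convolution of past gradients, which must then be squared and summed. Stich and Karimireddy (2020) remove the bounded-gradient assumption. They, and later Gao et al. (2025), bound weighted sums of squared errors, and these are the closest estimates to ours. Both derive the sums from a recursion obtained by Young's inequality. Lyapunov proofs, such as that of Richtárik et al. (2021) for the related method EF21, absorb a similar recursion into a potential with a chosen weight.

The constant $\kappa$ is not new. Xu et al. (2020) and Richtárik et al. (2021) reach it by optimizing Young's parameter.

**Small-gain arguments.** Bounding a feedback loop through norms of entire signals is the small-gain method of Zames (1966). Hu and Lessard (2017) and Nedić et al. (2017) use it to prove linear convergence of optimization methods. Our contribution is to apply it to the theorem of KRSJ, in a norm that also expresses the descent estimate as one inner product. We are not aware of an earlier proof of this form. No result from control theory is needed.

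**Tight analyses.** Berg Thomsen et al. (2025, 2026) determine exact rates for error feedback on $\mu$-strongly convex functions. Their optimal step size is $\frac{2}{L+\mu}\cdot\frac{1-q}{1+q}$, and its value at $\mu=0$ is the threshold that appears below. They also use cycles of length two, and compressor outputs $(1\pm q)v$, to exhibit non-convergence. Our examples are of the same kind.

## 3 Counterexamples for EF-SGD

The first example shows why the printed statement must be corrected.

**Counterexample 1.** Let $f(x)=x^2/2$ for $|x|\le1$ and $f(x)=|x|-1/2$ otherwise. Use exact gradients, so that $L=\sigma=1$. Take $x_0=1$ and $\gamma=1.9$. Let $\mathcal C(1.9)=2$ and $\mathcal C(v)=v$ for every other $v$. This compressor is admissible with $1-\delta=(0.1/1.9)^2=1/361$.

We get $p_0=1.9$ and $p_1=-2$, so the state $(x_t,e_t)$ cycles:
$$(1,\,0)\ \to\ (-1,\,-0.1)\ \to\ (1,\,0).$$
Hence $|f'(x_t)|^2=1$ for all $t$. With the middle term $\gamma L\sigma^2/2$, the right side of (1) would be
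$$
\frac1{1.9N}+0.95+0.04\Big(\frac{361}{360}\Big)^2<\frac{1}{1.9N}+0.991,
$$
which is less than $1$ for $N\ge100$.

*Remark 1.* This is a slip in a constant. The last display of the original proof, at its parameter value $\rho=1$, gives (1). The rate claimed by KRSJ is unaffected.

The second example will show that our inequalities can be tight.

**Counterexample 2.** Fix $\delta\in(0,1)$. Take $f(x)=x^2/2$ with exact gradients, and let
$$\mathcal C(v)=(1+q)v,\qquad \gamma=\frac{2(1-q)}{1+q}=\frac1{1/2+\kappa},\qquad x_0=1+2\kappa.$$
The iterates are
$$x_t=(-1)^t+2\kappa q^t,\qquad e_t=\kappa\gamma\big((-1)^t-q^t\big).$$
Indeed, these formulas hold at $t=0$. At time $t$ they give $p_t=\frac{\gamma}{1-q}\big((-1)^t+q^{t+1}\big)$. The updates $x_{t+1}=x_t-(1+q)p_t$ and $e_{t+1}=-qp_t$ then reproduce them, because $\kappa-q=\kappa q$. Thus $|f'(x_t)|\to1$, and the method does not converge.

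## 4 Convergence of Error Feedback

We use the assumptions of KRSJ. Let $\mathcal F_t$ be the history before $g_t$ is drawn. It determines $x_t$ and $e_t$.

**Assumption A (Compressor).** There is $\delta\in(0,1]$ such that $|\mathcal C(v)-v|^2\le(1-\delta)|v|^2$ for every $v$ submitted to $\mathcal C$. For a randomized compressor, this is required in expectation over its own randomness.

**Assumption B (Smoothness).** For all $x,y\in\mathbb R^d$,
$$\big|f(y)-f(x)-\nabla f(x)\cdot(y-x)\big|\le\tfrac L2|y-x|^2.$$
Like KRSJ, we also use the standard equivalent form $|\nabla f(x)-\nabla f(y)|\le L|x-y|$. Appendix A.2 derives it for completeness.

**Assumption C (Moment bound).** For all $t$, $\ \mathbb E[g_t\mid\mathcal F_t]=\nabla f(x_t)$ and $\mathbb E|g_t|^2\le\sigma^2$.

For sequences $u=(u_0,\dots,u_T)$ and $v=(v_0,\dots,v_T)$ of square-integrable random vectors, define
$$
\langle u,v\rangle=\frac1N\sum_{t=0}^T\mathbb E[u_t\cdot v_t],\qquad \|u\|=\langle u,u\rangle^{1/2}.
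$$
This is an inner product, so the triangle and Cauchy–Schwarz inequalities hold. Each step of the algorithm preserves square integrability, so all norms below are finite.

**Theorem 1 (Non-convex convergence).** *Let Assumptions A, B and C hold, and let $\gamma>0$. Put*
$$
G^2=\frac1N\sum_{t=0}^T\mathbb E|\nabla f(x_t)|^2,\qquad S=\frac{f_0}{\gamma N}+\frac{\gamma L\sigma^2}{2},\qquad R=\kappa\gamma L\sigma.
$$
*Then $G^2\le S+RG$. In particular $G^2\le 2S+R^2$, and (1) holds.*

*Proof.* Since $e_0=0$ and $\mathbb E|e_{t+1}|^2\le q^2\,\mathbb E|p_t|^2$, we have
$$
\|e\|\le q\|p\|\le q\|e\|+q\gamma\|g\|,\qquad\text{so}\qquad \|e\|\le\kappa\gamma\|g\|. \tag{2}
$$

Let $y_t=x_t-e_t$. Then $y_0=x_0$ and $y_{t+1}=x_t-p_t=y_t-\gamma g_t$. Write $a_t=\nabla f(x_t)$ and $b_t=\nabla f(y_t)$. Smoothness gives $\gamma\, g_t\cdot b_t\le f(y_t)-f(y_{t+1})+\frac{L\gamma^2}{2}|g_t|^2$. Sum over $t$, use $f(y_N)\ge f^\star$, and take expectations. As $b_t$ is determined by $\mathcal F_t$, this gives
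$$
\langle a,b\rangle=\langle g,b\rangle\le\frac{f_0}{\gamma N}+\frac{\gamma L}{2}\|g\|^2. \tag{3}
$$

Finally, $\|a\|=G$ and $\|a-b\|\le L\|e\|$, so
$$
G^2=\langle a,b\rangle+\langle a,a-b\rangle\le\langle a,b\rangle+L\|e\|\,G. \tag{4}
$$
Substituting (2), (3) and $\|g\|\le\sigma$ gives $G^2\le S+RG$. Since $2RG\le R^2+G^2$, we get $G^2\le2S+R^2$. This implies (1), because a minimum is at most an average and $\kappa^2\le4(1-\delta)/\delta^2$. ∎

*Remark 2 (All of the original bounds).* For $0<\rho<2$, using $RG\le\frac\rho2G^2+\frac1{2\rho}R^2$ in the last step gives
$$
G^2\le\frac{f_0}{\gamma N(1-\rho/2)}+\frac{\gamma L\sigma^2}{2-\rho}+\frac{(1+q)^2\,\gamma^2L^2\sigma^2(1-\delta)}{\rho(2-\rho)\,\delta^2}.
$$
This is the family of bounds in the appendix of KRSJ, with $(1+q)^2$ in place of $4$.

*Remark 3 (Comparison with SGD).* The quantity $S$ is the usual bound for uncompressed SGD. If $G>R$, then $(G-R)^2\le G(G-R)\le S$. So in all cases
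$$G\le\sqrt S+R\qquad\text{and}\qquad G^2\le S+R\sqrt S+R^2.$$
For $\gamma=N^{-1/2}$, the second bound is that of SGD, with the same constant, plus $O(N^{-3/4})$. It also shows that the printed bound of KRSJ is valid whenever $R\sqrt S\le f_0/(\gamma N)$. For this step size and $f_0>0$, that condition holds for all large $N$.

*Remark 4 (Tightness).* Inequalities (2)–(4) do not use the bound $\sigma$. Together they say
$$G^2\le\frac{f_0}{\gamma N}+\frac{\gamma L}2\|g\|^2+\kappa\gamma L\|g\|\,G.$$
In Counterexample 2, both sides tend to $1$ as $T\to\infty$. So for each $\delta\in(0,1)$, neither of the constants $1/2$ and $\kappa$ in this inequality can be lowered while the other is kept.

Inequality (2) does not use smoothness, and it also gives the non-smooth theorem of KRSJ.

**Theorem 2 (Non-smooth convergence).** *Let $f$ be convex with a minimizer $x^\star$. Let Assumptions A and C hold, with $\nabla f(x_t)$ denoting a subgradient. For any $\gamma>0$, the average $\bar x=\frac1N\sum_{t=0}^Tx_t$ satisfies*
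$$
\mathbb Ef(\bar x)-f^\star\le\frac{|x_0-x^\star|^2}{2\gamma N}+\gamma\sigma^2\Big(\frac12+\kappa\Big).
$$

*Proof.* Convexity and unbiasedness give
$$\mathbb Ef(\bar x)-f^\star\le\langle g,x-x^\star\rangle=\langle g,y-x^\star\rangle+\langle g,e\rangle.$$
Summing the identity $2\gamma\,g_t\cdot(y_t-x^\star)=|y_t-x^\star|^2-|y_{t+1}-x^\star|^2+\gamma^2|g_t|^2$ bounds the first term by $\frac{|x_0-x^\star|^2}{2\gamma N}+\frac{\gamma\sigma^2}2$. By (2), the second is at most $\kappa\gamma\sigma^2$. ∎

A bound on the variance can replace the bound on the second moment. The order of the following rate is due to Stich and Karimireddy (2020). The proof is in Appendix A.1.

**Theorem 3 (Bounded variance).** *Let Assumptions A and B hold. Suppose that $\mathbb E[g_t\mid\mathcal F_t]=\nabla f(x_t)$ and $\mathbb E|g_t-\nabla f(x_t)|^2\le s^2$. If $\theta:=\gamma L(\frac12+\kappa)<1$, then*
$$
G^2\le\frac1{1-\theta}\Big(\frac{2f_0}{\gamma N}+\gamma Ls^2\Big)+\frac{\gamma^2L^2s^2(1-\delta)}{(1-\theta)^2\,\delta}.
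$$

*Remark 5.* The condition $\theta<1$ says that $\gamma<\frac2L\cdot\frac{1-q}{1+q}$. With exact gradients, $G^2=O(1/N)$ throughout this range. Counterexample 2 shows that convergence can fail at its endpoint.

### The scaled sign compressor

EF-signSGD is Algorithm 1 with $\mathcal C(v)=\frac{|v|_1}{d}\operatorname{sign}(v)$, where $|\cdot|_1$ is the $\ell_1$ norm. Expanding the square gives
$$|\mathcal C(v)-v|^2\le|v|^2-|v|_1^2/d.$$
Assumption A therefore holds when $\delta$ is a lower bound on the density $|p_t|_1^2/(d|p_t|^2)$ at every step. The proofs of Theorems 1 and 2 need only $\|e\|\le q\|p\|$. Summing the last display over the run shows that this holds with
$$
\delta=\frac{\sum_{t=0}^T\mathbb E|p_t|_1^2}{d\sum_{t=0}^T\mathbb E|p_t|^2}\in\Big[\frac1d,\,1\Big],
$$
where we take $\delta=1$ if the denominator vanishes. Both theorems thus hold with this weighted average density in place of the smallest one.

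## 5 Conclusion

The convergence theorem for error feedback bounds an average over the run, so it is enough to control the error in the same average. One triangle inequality does this, and SGD's descent estimate and Cauchy–Schwarz complete the proof. Like KRSJ, we have treated a single worker and a constant step size. We have not examined whether the analyses of multi-worker variants shorten in the same way.

## Appendix A: Deferred Proofs

### A.1 Proof of convergence under bounded variance (Theorem 3)

Each step still preserves square integrability, because $\nabla f$ is Lipschitz and the noise has finite variance. The noise $g-a$ is orthogonal to both $a$ and $e$, since $a_t$ and $e_t$ are determined by $\mathcal F_t$. Writing $\varepsilon=\|e\|$, we get $\|g\|^2\le G^2+s^2$ and
$$
\varepsilon^2\le q^2\|p\|^2\le q^2(\varepsilon+\gamma G)^2+q^2\gamma^2s^2.
$$
If $\varepsilon\ge\kappa\gamma G$, factoring the difference of squares gives
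$$
q^2\gamma^2s^2\ge(1-q)(\varepsilon-\kappa\gamma G)\big((1+q)\varepsilon+q\gamma G\big)\ge\delta(\varepsilon-\kappa\gamma G)^2.
$$
So in all cases $\varepsilon\le\kappa\gamma G+q\gamma s/\sqrt\delta$. Substituting into (3) and (4) yields
$$
(1-\theta)G^2\le\frac{f_0}{\gamma N}+\frac{\gamma Ls^2}2+\frac{q\gamma Ls}{\sqrt\delta}\,G.
$$
After division by $1-\theta$, this has the form $G^2\le S'+R'G$. As before, $G^2\le2S'+R'^2$, which is the claim. ∎

### A.2 Proof of the Lipschitz form of Assumption B

This fact is standard. We may assume $L>0$, since the case $L=0$ follows by letting $L\downarrow0$. Put $h=x-y$ and $D=\nabla f(x)-\nabla f(y)$, and let $u\in\mathbb R^d$. Use Assumption B to bound $f(x+u)$ above from $x$ and below from $y$. Likewise, bound $f(y-u)$ above from $y$ and below from $x$. Adding the two comparisons cancels all function values and leaves
$$
-D\cdot(h+2u)\le L\big(|u|^2+|h+u|^2\big)=\tfrac L2\big(|h+2u|^2+|h|^2\big).
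$$
Choosing $u$ so that $h+2u=-D/L$ gives $|D|\le L|h|$. ∎
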